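# Optimal Random Binning Features for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Random binning features estimate a kernel by counting how often two points land in the same bin, and they are generally regarded as unavailable for the Gaussian kernel. We show that the Gaussian can be binned exactly if the collision probability of distinct points need only be proportional to the kernel. We then determine the best constant of proportionality, which governs the variance of the features. Over all random partitions of $\mathbb R^d$ it is $(\frac14+o(1))2^{-d/2}$. In dimensions 1, 2, 8 and 24 it is attained by randomized rounding to the integer, hexagonal, $E_8$ and Leech lattices. If an error $\epsilon\ge 1/\mathrm{poly}(d)$ is tolerated, the best constant rises to $\exp(-\Theta(\min(d,1/\epsilon)^{1/4}))$.

## 1 Introduction

Random binning turns a kernel machine into a sparse linear one. It partitions the input space at random and represents each point by the indicator of its bin. The features are cheap to store and, unlike Fourier features, are nearly noiseless on pairs of distant points. But Rahimi and Recht [1], who introduced them, observed that their construction fails for the Gaussian kernel. This failure is usually considered final: if $k$ is a collision probability, then $1-k$ obeys the triangle inequality [2], which is false for the Gaussian.

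That argument only rules out equality. An unbiased estimator can also be built from a collision probability that is *proportional* to the kernel, which is how [1] phrases the goal. We ask whether the Gaussian can be binned in this sense, and what the best way to do it is.

A *binning* is any random partition of $\mathbb R^d$, and $x\sim y$ is the event that $x$ and $y$ share a bin. We assume nothing about the shape of the bins, and we do not assume shift invariance. A binning has *yield* $c>0$ and *error* $\epsilon$ if

$$\left|\frac{\Pr[x\sim y]}{c}-k(x,y)\right|\le\epsilon\qquad\text{for all }x\ne y. \tag{1}$$

It is *exact* if $\epsilon=0$. Let $\mathbf z(x)$ concatenate the bin indicators of $P$ independent exact binnings, scaled by $1/\sqrt{cP}$. For $x\neq y$,

$$E[\mathbf z(x)'\mathbf z(y)]=k(x,y),\qquad \operatorname{Var}[\mathbf z(x)'\mathbf z(y)]=\frac1P\left(\frac{k(x,y)}{c}-k(x,y)^2\right). \tag{2}$$

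The diagonal of the Gram matrix always equals $1/c$, so it is corrected by subtracting a known multiple of the identity. By (2), the exact binning of largest yield has the smallest variance at every pair of points simultaneously.

Let $c_d(\epsilon)$ be the supremum of the yields in (1) for the Gaussian kernel, and write $c_d=c_d(0)$. These numbers do not depend on the bandwidth. Section 3 constructs exact binnings from lattices, and determines $c_d$ in four dimensions and asymptotically. Section 4 constructs approximate binnings from thin spherical shells, and determines $\log c_d(\epsilon)$ up to a constant factor at every polynomial accuracy. Section 5 evaluates the exact bounds numerically.

## 2 Related Work

Exact hashing schemes are known for kernels with a cusp at the origin, including the Laplacian kernel [1] and $\exp(-\|x-y\|_p)$ for $1<p\le2$ [4]. Both [3] and [4] note the obstruction for the Gaussian. Kapralov et al. [3] reach smooth kernels by replacing indicators with real weights, which produces a new family of kernels. Ball carving [5] and hashing to the Voronoi cells of a random lattice [6] reproduce Gaussian decay in the exponent only. Approximations of this kind suffice for density estimation [7], and hashing up to a multiplicative distortion is studied in [8]. To our knowledge, the largest constant in (1) has not been considered.

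Our constructions have familiar ingredients. Writing the Gaussian as a convolution of two Gaussians underlies the positive features of [9]. Gaussian rounding with a rejection step is used in lattice cryptography [10]. Our shells are a smoothed relative of ball carving. The optimality proof for exact binnings uses Hardy's uncertainty principle, much as [11] does to show that the Gaussian is extremal among nonnegative positive definite functions. It then adapts the linear programming bound for energy [12, 13] to weighted points. The proof for approximate binnings uses Bochner's formula for the logarithm of a heat flow, an idea that goes back to Li and Yau [17].

## 3 Random Lattice Features

Our first binning rounds each point to a nearby point of a randomly shifted lattice, and sometimes leaves it in a bin of its own (see Algorithm 1). Choose the bandwidth so that $k(x,y)=e^{-\pi|x-y|^2/2}$, and let $g(x)=e^{-\pi|x|^2}$. Then

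$$\int g(x-a)\,g(y-a)\,da=2^{-d/2}k(x,y). \tag{3}$$

For a lattice $\Lambda$, put $\theta(\Lambda)=\sum_{a\in\Lambda}g(a)$. By Poisson summation, $\sum_{a\in\Lambda}g(x-a)$ has positive Fourier coefficients, so it is largest at $x=0$. The numbers $g(x-a)/\theta(\Lambda)$ therefore sum to at most one and can serve as probabilities.

---

**Algorithm 1** Random Lattice Features.

**Require:** A lattice $\Lambda\subset\mathbb R^d$ of covolume 1.

**Ensure:** $\Pr[x\sim y]=2^{-d/2}\theta(\Lambda)^{-2}\,k(x,y)$ for $x\ne y$.

1. Draw a shift $u$ uniformly from a fundamental cell of $\Lambda$.
2. Independently for each point $x$, assign $x$ to the bin $a\in\Lambda+u$ with probability $g(x-a)/\theta(\Lambda)$. With the remaining probability, give $x$ a bin of its own.

---

Averaging over $u$ turns the sum over common bins into the integral (3), which proves the stated guarantee. For $\Lambda=\mathbb Z^d$ the algorithm amounts to $d$ one-dimensional roundings.

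To compare Algorithm 1 with all other binnings, we borrow a tool from energy minimization. Write $\hat f(\xi)=\int f(x)e^{-2\pi i\xi'x}dx$, so that $\hat g=g$. A *certificate* is a continuous, integrable, positive definite $f:\mathbb R^d\to\mathbb R$ with $f\le g$. Its *value* is $b(f)=1+\hat f(0)-f(0)$. Let $\Lambda_1,\Lambda_2,\Lambda_8,\Lambda_{24}$ be the integer, hexagonal, $E_8$ and Leech lattices, scaled to covolume 1. We use the following known constructions.

**Theorem 1** ([12, 13, 14, 15]). *For each $d\in\{1,2,8,24\}$ there is a certificate of value $\theta(\Lambda_d)$. There are also certificates on $\mathbb R^d$ whose values tend to 2 as $d\to\infty$.*

The case $d=1$ is due to [12]. Both it and the limit are given by the auxiliary functions behind Theorems 1.2 and 1.4 of [13]. Dimensions 8 and 24 are from [14]. Dimension 2 is from the recent preprint [15], restated as Proposition 4.1 of [16], and only our planar result depends on it.

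**Claim 1** (Optimal exact binning). *For every lattice $\Lambda\subset\mathbb R^d$ of covolume 1 and every certificate $f$ of positive value,*

$$\frac{2^{-d/2}}{\theta(\Lambda)^2}\ \le\ c_d\ \le\ \frac{2^{-d/2}}{b(f)^2}.$$

*For $d\in\{1,2,8,24\}$, Algorithm 1 with $\Lambda_d$ is optimal among all exact binnings, and $c_d=2^{-d/2}\theta(\Lambda_d)^{-2}$. Further, $2^{d/2}c_d\to\frac14$ as $d\to\infty$.*

The proof first extracts from an arbitrary exact binning a continuous weight function for each bin. It then shows that each weight function must be a multiple of a translate of $g$. What remains is a packing problem for Gaussian bumps of arbitrary heights under a ceiling of height one, and this is what the certificates bound. The details are in the Appendix.

Since the yield does not depend on the bandwidth, the bandwidth can be drawn at random. Algorithm 1 therefore bins every scale mixture of Gaussians with the same yield. By Schoenberg's theorem [18], this covers every continuous radial kernel with $k(x,x)=1$ that is positive definite in all dimensions, including the Matérn and rational quadratic kernels. The Gaussian is a worst case in this class.

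## 4 Random Shell Features

Our second binning gives up exactness for a much larger yield. It scatters centers at random, and lets a point join a center only if their distance lies in a narrow range (see Algorithm 2).

Now take $k(x,y)=e^{-|x-y|^2/(2d)}$, whose spectrum is concentrated within about $d^{-1/2}$ of the unit sphere. Let $d\ge5$ and $r_0=\frac12\sqrt{(d-1)(d-3)}$. For an integer $m\ge1$ and a width $0<L\le r_0$, define

$$v(x)=\frac12\left(\frac{r_0}{|x|}\right)^{\frac{d-1}2}W(|x|),\qquad W(r)=\sin^{2m}\!\left(\frac{\pi(r-r_0)}L\right)\mathbf 1[r_0\le r\le r_0+L]. \tag{4}$$

Although $v$ is nonnegative, its spectrum is also concentrated near the unit sphere, within about $L^{-2}+L/d$ of it (Lemma 3). Once $L$ is a large multiple of $d^{1/4}$, this spectrum is narrower than that of $k$, and a random dilation can widen it to match (Lemma 4). The price in yield is only exponential in $L$.

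---

**Algorithm 2** Random Shell Features.

**Require:** An integer $m$, and the width $L=Bd^{1/4}$ and random scale $S$ of Lemma 4.

**Ensure:** A binning with error $O_m(d^{-m})$ and yield at least $\frac14d^{-m}e^{-2L}$.

1. Draw $S$. Draw a Poisson process of centers with intensity $d^{-m}/\|v\|_1$.
2. For each point $x$ and center $a$, set $p_a(x)=v(\sqrt S\,x-a)$.
3. Independently for each $x$ with $\sum_a p_a(x)\le1$, assign $x$ to the bin $a$ with probability $p_a(x)$. Give each unassigned point a bin of its own.

---

When $d>1/\epsilon$, we first project the input at random to $O(1/\epsilon)$ dimensions. No binning does substantially better:

**Claim 2** (Optimal approximate binning). *For every $K\ge1$ there is a constant $C$ with the following property. If $d^{-K}\le\epsilon\le1/C$ and $n=\min(d,1/\epsilon)$, then*

$$\exp\left(-Cn^{1/4}\right)\ \le\ c_d(\epsilon)\ \le\ \exp\left(-n^{1/4}/C\right).$$

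In particular, the best yield available in all dimensions at once is $\exp(-\Theta(\epsilon^{-1/4}))$. For the upper bound, the Appendix smooths the bins of an arbitrary binning by the heat flow. The smoothed bins are positive, and on average they are nearly eigenfunctions of the Laplacian. We show that this forces their logarithms to range over an interval of length at least of order $n^{1/4}$, which is possible only when the yield is small.

## 5 Numerical Comparison

Table 1 evaluates Claim 1. In dimensions 3 and 4 the upper bounds use the proven certificate values in Table 1.1 of [13], and they exceed the yields of standard lattices by less than 2.5%.

| $d$ | Yield of $\mathbb Z^d$ | Lattice | Its yield | Upper bound on $c_d$ |
|---|---|---|---|---|
| 1 | 0.5991 | $\mathbb Z$ | 0.5991 | 0.5991 |
| 2 | 0.3589 | hexagonal | 0.3718 | 0.3718 |
| 3 | 0.2150 | face-centered cubic | 0.2331 | 0.2386 |
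| 4 | 0.1288 | $D_4$ | 0.1512 | 0.1549 |
| 8 | 0.01659 | $E_8$ | 0.02949 | 0.02949 |
| 24 | $4.565\times10^{-6}$ | Leech | $7.538\times10^{-5}$ | $7.538\times10^{-5}$ |

*Table 1: Yields of Algorithm 1, and upper bounds over all exact binnings, to four significant digits.*

On the line, the classical identity $\theta(\mathbb Z)=\pi^{1/4}/\Gamma(3/4)$ gives $c_1=\Gamma(3/4)^2/\sqrt{2\pi}$. Axis-aligned grids have yield $c_1^d\approx0.599^d$, while the optimum is of order $0.707^d$, so grids lose an exponential factor.

One random Fourier frequency has variance $\frac12(1+k^4)-k^2$. By (2), one binning is more accurate on every pair with $k(x,y)<c/2$. Binning is thus preferable for widely spread data in low dimension, where most kernel values are small. Claims 1 and 2 show how quickly this range shrinks as the dimension grows.

## 6 Conclusion

The Gaussian kernel has exact binning features, and finding the best ones reduces to a weighted packing problem whose solutions include the $E_8$ and Leech lattices. Exactness costs a factor exponential in $d$, while polynomial accuracy costs a factor exponential only in $d^{1/4}$.

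We have not determined how the yield passes between these regimes when $\epsilon$ is smaller than every inverse power of $d$. We have also optimized the yield and not the running time. A fast implementation of Algorithm 2 remains to be found.

## A Proofs

Lemmas 1 and 2 concern an exact binning of yield $c$, with $k$ normalized as in Section 3. Let $\nu$ be the product of the binning's probability measure with counting measure on $\mathbb N$. We regard elements of $L^2(\nu)$ as random sequences.

**Lemma 1.** *There are $w_x\in L^2(\nu)$, $x\in\mathbb R^d$, each satisfying $w_x\ge0$ and $\sum_iw_x(i)\le1$ almost surely, such that $\int w_xw_y\,d\nu=c\,k(x,y)$ for all $x,y$, including $x=y$.*

*Proof.* Enumerate $\mathbb Q^d$. For rational $x$, let $I_x(i)$ indicate that the first rational point in the bin of $x$ has index $i$. Then $\sum_iI_x(i)=1$ and $\int I_xI_y\,d\nu=\Pr[x\sim y]$.

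For each $x\in\mathbb R^d$, choose distinct rational points $x_j\to x$ and set $w_x^{N}=\frac1N\sum_{j\le N}I_{x_j}$. At most $\min(M,N)$ of the pairs $(x_j,y_l)$ with $j\le M$ and $l\le N$ have $x_j=y_l$. Hence $\int w^M_xw^N_y\,d\nu\to c\,k(x,y)$ as $M,N\to\infty$. Taking $y=x$ shows that $w^N_x$ is Cauchy in $L^2(\nu)$. The limits $w_x$ have the required inner products, and the two inequalities pass to the limit along an almost everywhere convergent subsequence. $\square$

**Lemma 2.** *There are random heights $A_i\ge0$ and centers $a_i\in\mathbb R^d$ such that, almost surely,*

$$\sum_iA_i\,g(x-a_i)\le1\quad\text{for all }x\in\mathbb R^d, \tag{5}$$

*and $E\sum_{i:\,a_i\in Q}A_i^2=2^{d/2}c\operatorname{vol}(Q)$ for every cube $Q$.*

*Proof.* We use the complex form of Hardy's theorem [19, 20]. It states that if $\gamma>0$ and an entire function $F$ is $O(e^{\gamma|t|^2})$ on $\mathbb C$ and $O(e^{-\gamma t^2})$ on $\mathbb R$, then $F(t)=F(0)e^{-\gamma t^2}$.

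For $z\in\mathbb C^d$ let $\phi(z)=e^{-\pi z'z/2}\big((\sqrt\pi z)^\alpha/\sqrt{\alpha!}\big)_\alpha$, where $\alpha$ runs over multi-indices. This is an entire $\ell_2$-valued function with $\|\phi(z)\|=e^{\pi|\operatorname{Im}z|^2}$, and $\phi(x)'\phi(y)=k(x,y)$ for real $x,y$. By Lemma 1, the map $\phi(x)\mapsto w_x/\sqrt c$ preserves inner products. It therefore extends to a complex linear contraction $J:\ell_2\to L^2(\nu)$.

Fix a $\nu$-measurable set $H$, a point $p\in\mathbb R^d$ and a unit vector $\xi$. The function

$$F(t)=c\int_H J\phi(p+t\xi/2)\;J\phi(p-t\xi/2)\,d\nu$$

is entire, and $|F(t)|\le c\,e^{\pi(\operatorname{Im}t)^2/2}$ by Cauchy–Schwarz. For real $t$ the integrand is nonnegative, so enlarging $H$ to the whole space gives $0\le F(t)\le c\,e^{-\pi t^2/2}$. Hardy's theorem gives $F(t)=F(0)e^{-\pi t^2/2}$. Since $H$ is arbitrary,

$$w_xw_y=k(x,y)\,w_{(x+y)/2}^2\qquad\nu\text{-almost everywhere}. \tag{6}$$

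Outside a single null set, (6) holds for all rational $x,y$. Fix an outcome and an index outside that set. If one rational $w_x$ vanishes there, then all do by (6), and we put $A=0$ and $a=0$. Otherwise $\psi(x)=\log w_x+\pi|x|^2$ satisfies $\psi(x)+\psi(y)=2\psi(\frac{x+y}2)$ on $\mathbb Q^d$, so it is affine. In both cases $w_x=A\,g(x-a)$ for all rational $x$. Here $A$ and $a$ are measurable, being determined by the values of $w$ at the origin and the standard basis vectors. Lemma 1 now gives (5) for rational $x$, and Fatou's lemma extends it to all $x$.

Define the measure $\mu(Q)=E\sum_{a_i\in Q}A_i^2$. For rational $x$ we have $\int g(x-a)^2d\mu(a)=\int w_x^2\,d\nu=c$. The measure $\mu_0=2^{d/2}c\,da$ satisfies the same identity. Since $g(x-a)^2=g(x)^2e^{4\pi x'a}g(a)^2$, the measures $g^2\mu$ and $g^2\mu_0$ have equal, finite Laplace transforms on a dense set. By convexity both transforms are finite and continuous everywhere, so they agree, and $\mu=\mu_0$. $\square$

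*Proof of Claim 1.* The lower bound is Algorithm 1. For the upper bound we first symmetrize the certificate, using the known duality $f\mapsto g-\hat f$ (see, for example, [15, 16]). The function $f$ is even, $\hat f$ is nonnegative and integrable, and $\hat{\hat f}=f$. So $h=\frac12(f+g-\hat f)$ satisfies

$$h\le g,\qquad \hat h=\tfrac12(\hat f+g-f)\ge0,\qquad \hat h(0)=1-h(0)=\beta,\quad\text{where }\beta=b(f)/2.$$

Take any configuration satisfying (5). Let $Q$ be a cube of side $R$, and let $Q^+$ be the concentric cube of side $R+2\sqrt R$. All sums below run over centers in $Q$, and all error terms, as $R\to\infty$, are uniform over configurations. Put $M_1=\sum A_i$ and $M_2=\sum A_i^2$. Integrating (5) over $Q^+$ gives $M_1=O(R^d)$. Evaluating (5) at the centers, and then using $g-h\ge0$ and $g(0)-h(0)=\beta$, gives

$$M_1\ \ge\ \sum_{i,j}A_iA_j\,g(a_i-a_j)\ \ge\ \beta M_2+\sum_{i,j}A_iA_j\,h(a_i-a_j). \tag{7}$$

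As in [13], we subtract a uniform background. Apply the positive definiteness of $h$ to the finite signed measure $\sum A_i\delta_{a_i}-\frac1{2\beta}\mathbf 1_{Q^+}dx$. Since $h$ is integrable, $\int_{Q^+}h(a-x)\,dx=\beta+o(1)$ uniformly for $a\in Q$, and $\int_{Q^+}\!\int_{Q^+}h(x-y)\,dx\,dy=(\beta+o(1))R^d$. Therefore

$$\sum_{i,j}A_iA_j\,h(a_i-a_j)\ \ge\ M_1-\frac{R^d}{4\beta}-o(R^d).$$

Substituting in (7) cancels $M_1$ and leaves $M_2\le(b(f)^{-2}+o(1))R^d$. By Lemma 2, $E[M_2]=2^{d/2}cR^d$, so $c\le2^{-d/2}b(f)^{-2}$.

Theorem 1 now gives the four exact values and $\limsup2^{d/2}c_d\le\frac14$. For $d\geq 2$, Siegel's mean value theorem [21] says that the average of $\theta(\Lambda)$ over lattices of covolume 1 is $1+\int g=2$. Some lattice thus has $\theta(\Lambda)\le2$, and $2^{d/2}c_d\ge\frac14$. $\square$

From now on $k$ is normalized as in Section 4. Let $Z$ be a standard normal vector in $\mathbb R^d$, and let $\chi=|Z|^2/d$, which has mean 1 and variance $2/d$. For $s,t\ge0$ we have $0\le e^{-st}-e^{-s}+se^{-s}(t-1)\le(t-1)^2$. This follows from Taylor's theorem when $t\ge1$, and from the power series of $e^{s(1-t)}$ when $t<1$. Hence

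$$0\le E\,e^{-s\chi}-e^{-s}\le2/d. \tag{8}$$

With $v$ as in (4), let $\kappa=(v*v)/\|v\|_2^2$. Write $\kappa(x)=E\,e^{i\omega'x}$ for a rotation-invariant random vector $\omega$, and put $\lambda=|\omega|^2$.

**Lemma 3.** *We have $\|v\|_2^2/\|v\|_1\ge\frac14e^{-2L}$ and $E(\lambda-1)^{2m}\le\eta^{2m}$, where $\eta=(2\pi m/L)^2+4L/r_0$.*

*Proof.* In polar coordinates, $\|v\|_2^2/\|v\|_1\ge\frac12(1+L/r_0)^{-(d-1)/2}\int W^2/\int W$. The first bound follows because $r_0\ge d/4$ and $\int W/\int W^2=\prod_{j=m+1}^{2m}\frac{2j}{2j-1}\le2$.

Under the substitution $r^{-(d-1)/2}F(r)\mapsto F$, the operator $-\Delta-1$ on radial functions becomes $\mathcal HF=-F''+UF$, with $U(r)=r_0^2/r^2-1$. By Plancherel's theorem, $E(\lambda-1)^{2m}=\|\mathcal H^mW\|_2^2/\|W\|_2^2$, with norms in $L^2(dr)$.

Put $q=2\pi m/L$. The function $W$ has $2m$ weak derivatives in $L^2$. On its support it is one period of a trigonometric polynomial with frequencies at most $q$. So $\|W^{(j)}\|_2\le q^j\|W\|_2$ for $j\le2m$. On the same interval, $|U|\le2L/r_0$ and $|U^{(l)}|\le(l+1)!/r_0^l$.

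Suppose $F$ is supported on this interval and $\|F^{(j)}\|_2\le Mq^j$ for all $j\le j_0$, where $j_0\le2m$. Leibniz's rule and $\binom jl(l+1)!\le(l+1)(2m)^l$ give

$$\|(UF)^{(j)}\|_2\le Mq^j\left[\frac{2L}{r_0}+\sum_{l\ge1}(l+1)\left(\frac L{\pi r_0}\right)^l\right]\le Mq^j\,\frac{4L}{r_0}.$$

Thus $\|(\mathcal HF)^{(j)}\|_2\le\eta Mq^j$ for $j\le j_0-2$. Applying this $m$ times gives $\|\mathcal H^mW\|_2\le\eta^m\|W\|_2$. $\square$

**Lemma 4.** *For each $m$ there is a constant $B$ such that, for all large $d$ and $L=Bd^{1/4}$, some random variable $S>0$ satisfies $\sup_x|E\,\kappa(\sqrt S\,x)-k(x,0)|=O_m(d^{-m})$.*

*Proof.* We first find $S$, independent of $\lambda$, such that $S\lambda$ and $\chi$ share their first $2m$ moments. Put $\sigma=\sqrt{2/d}$, and write $\chi=1+\sigma X$, $\lambda=1+\sigma Y$ and $S=1+\sigma T$. The requirement is

$$\sum_{l=0}^j\binom jl E\left[(1+\sigma Y)^lY^{j-l}\right]E[T^l]=E[X^j],\qquad j=0,\dots,2m. \tag{9}$$

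Let $T$ take values in the $2m+1$ nodes of Gaussian quadrature for the standard normal law, with unknown weights. Then (9) is a square linear system for these weights.

As $E[Y^{2m}]\to0$, the matrix of the system tends to the Vandermonde matrix of the nodes. As $d\to\infty$, its right side tends to the normal moments. The limiting system is nonsingular, and its solution is the vector of quadrature weights, which are positive. By Lemma 3, $E[Y^{2m}]^{1/(2m)}\le(2\pi m/B)^2+O(Bd^{-1/4})$. Choosing $B$ large and then $d$ large, we obtain a positive solution of (9) with $S>0$. The equation $j=0$ makes it a probability distribution.

Next let $\Psi(t)=\int_{-1}^1\cos(ts)\,p(s)\,ds$, where $p(s)\propto(1-s^2)^{(d-3)/2}$ is the density of one coordinate of a uniform unit vector. For $r=|x|$,

$$E\,\kappa(\sqrt S\,x)=E\,\Psi(r\sqrt{S\lambda}),\qquad k(x,0)=E\,\Psi(r\sqrt\chi).$$

We need derivative bounds on $\Psi$ that do not depend on $d$. For fixed $j$ and large $d$, integration by parts gives $|(t\partial_t)^j\Psi|\le\|(1+s\partial_s)^jp\|_1$. With $y=s^2/(1-s^2)$ we have $s\partial_sp=-(d-3)yp$ and $s\partial_sy=2y(1+y)$. By induction, $|(1+s\partial_s)^jp|\le C_j(1+d\cdot y)^jp$. Under $p$, the variable $y$ is distributed as $Z_1^2/(Z_2^2+\dots+Z_d^2)$, so $E(1+d\cdot y)^j$ stays bounded as $d\to\infty$.

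It follows that $F(t)=\Psi(r\sqrt t)$ satisfies $|t^jF^{(j)}(t)|=O_j(1)$, uniformly in $r$ and in large $d$. So $F$ differs from its Taylor polynomial of degree $2m-1$ at 1 by $O_m((t-1)^{2m})$ for all $t\ge0$. For $t\ge\frac12$ this is Taylor's theorem, and for $t<\frac12$ both functions are bounded. The polynomial has the same mean under $S\lambda$ and $\chi$, and each remainder has mean $O_m(E(\chi-1)^{2m})=O_m(d^{-m})$. $\square$

*Proof of Claim 2.* Since $n\ge C^{1/K}$, taking $C$ large lets us assume that $n$ and $d$ are large.

*Lower bound.* Let $\tau=d^{-m}/\|v\|_1$ and $c=\tau\|v\|_2^2$. Lemma 3 gives $c\ge\frac14d^{-m}e^{-2L}$. First run Algorithm 2 with $S=1$. The load $\Sigma(x)=\sum_av(x-a)$ has mean $d^{-m}$. For $x\ne y$, the Mecke formula [22] gives

$$\Pr[x\sim y]=\tau\int v(x-a)\,v(y-a)\Pr\big[\Sigma(x)\le1-v(x-a),\ \Sigma(y)\le1-v(y-a)\big]\,da.$$

Because $v\le\frac12$, Markov's inequality bounds the inner probability below by $1-4d^{-m}$. So $\Pr[x\sim y]/c$ is within $4d^{-m}$ of $\kappa(x-y)$. Averaging over $S$ and applying Lemma 4 gives error $O_m(d^{-m})$.

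If $d\le1/\epsilon$, take $m=\lceil K\rceil+1$. The error is at most $d^{-K}\le\epsilon$, and the yield is $\exp(-O_K(d^{1/4}))$.

If $d>1/\epsilon$, let $d_0=\lceil3/\epsilon\rceil$. Multiply the input by a $d_0\times d$ matrix of independent $N(0,1/d_0)$ entries, and apply the construction in $\mathbb R^{d_0}$ with $m=2$, rescaled to the bandwidth of $k$. Its error is at most $1/d_0$. By (8) in dimension $d_0$, the projection adds at most $2/d_0$. The total error is at most $\epsilon$, and the yield is $\exp(-O(\epsilon^{-1/4}))$.

*Upper bound.* Take any binning with yield $c$ and error $\epsilon$. Cut the cube $[0,R)^d$ into congruent small cubes, and merge the small cubes whose centers share a bin. Identifying opposite faces gives a random partition of a torus into finitely many sets $V$. Integrals below are over this torus, with its measure normalized to one.

Let $P_t=e^{t\Delta}$ and $N(t)=E\sum_V\int\mathbf 1_V\,P_t\mathbf 1_V$. This is the probability that a uniform point and its translate by $\sqrt{2t}\,Z$ lie in the same set $V$. Let $R$ grow and the mesh shrink. With probability tending to one, the translate does not wrap around and the two points lie in distinct small cubes, whose centers differ by $\sqrt{2t}\,Z+o(1)$. By (1) and (8), we can therefore fix $R$ and the mesh so that

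$$|N(t)/c-e^{-t}|\le4/n\qquad\text{for }t=2,3,4. \tag{10}$$

In particular $N(4)\ge c/60$.

For each $V$ put $w=P_2\mathbf 1_V$. These functions are smooth, take values in $(0,1]$, and sum to one. Define a probability average and a norm by

$$\langle F\rangle=\frac1{N(4)}\,E\sum_V\int F\,w^2,\qquad\|F\|=\langle F^2\rangle^{1/2}.$$

Set $u=-\log w$, $G=|\nabla u|^2$ and $\rho=-\Delta w/w-1$. We will use three estimates:

$$\langle e^u\rangle\le60/c,\qquad G\le u/2,\qquad\|\rho\|\le\delta:=\sqrt{1800/n}. \tag{11}$$

The first holds because $\langle e^u\rangle=1/N(4)$. The second is Hamilton's gradient estimate [23], which can be checked directly. Indeed $-\nabla u(x)=\frac12E[Z\mid x+2Z\in V]$, and by Jensen's inequality the mean of $Z$ conditioned on an event of probability $e^{-u}$ has length at most $\sqrt{2u}$. For the third, note that $|1-s|e^{-2s}\le2|e^{-2s}-e^{-1-s}|$ for $s\ge0$. Expanding in eigenfunctions of $-\Delta$ and using (10) gives

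$$E\sum_V\int(\Delta w+w)^2\le4\left(N(4)-2e^{-1}N(3)+e^{-2}N(2)\right)\le30c/n,$$

and we divide by $N(4)$. We may assume $\delta\le\frac14$.

Let $\ell=2+2\log(4\langle e^u\rangle/\delta^2)$, and let $I$ be the indicator of $u>\ell-2$. Since $(1+u)^2\le4e^{u/2}$,

$$\|I\,(1+u)\|^2\le4e^{-(\ell-2)/2}\langle e^u\rangle=\delta^2. \tag{12}$$

Thus $u$ essentially lies in $[0,\ell]$. We will show that $\ell$ must be large. Choose a smooth $h:[0,\infty)\to[0,\ell]$ with $h(t)=t$ for $t\le\ell-2$, $0\le h'\le1$ and $|h''|\le1$. Below, $h$ and its derivatives are evaluated at $u$.

The operator $\mathcal LF=\Delta F-2\nabla u\cdot\nabla F$ satisfies $\langle F_1\,\mathcal LF_2\rangle=-\langle\nabla F_1\cdot\nabla F_2\rangle$. Put

$$D=\mathcal Lu=1+\rho-G,\qquad M=\mathcal L(h(u))=h'D+h''G.$$

Both have mean zero, so $\langle G\rangle\ge1-\delta$. By (11) and (12),

$$\ell\,\|D\|\ \ge\ -\langle hD\rangle=\langle h'G\rangle\ \ge\ \langle G\rangle-\langle IG\rangle\ \ge\ 1-2\delta\ \ge\ \tfrac12. \tag{13}$$

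We next bound $\|D\|$ from above. Bochner's formula $\frac12\Delta G=|\nabla^2u|^2+\nabla u\cdot\nabla\Delta u$, together with $\Delta u=1+\rho+G$, gives $\frac12\mathcal LG\ge\nabla u\cdot\nabla\rho$. Multiply this by $h\ge0$, average, and integrate by parts. The left side becomes $\frac12\langle GM\rangle=\frac12\langle(\rho-D)M\rangle$, and the right side becomes $-\langle\rho\,(hD+h'G)\rangle$. Hence

$$\langle(D-\rho)M\rangle\le2\langle\rho\,(hD+h'G)\rangle. \tag{14}$$

Now $|M-D|\le I\,(|D|+G)\le|\rho|+I\,(1+u)$, so $\|M-D\|\le2\delta$. The left side of (14) is therefore at least $\|D\|^2-3\delta\|D\|-2\delta^2$. Since $\|G\|\le1+\delta+\|D\|$, the right side is at most $2\delta\ell\|D\|+2\delta(1+\delta+\|D\|)$. Thus

$$\|D\|^2\le(2\ell+5)\,\delta\,\|D\|+3\delta.$$

Divide by $\|D\|^2$, and use (13) and $\ell\ge2$, to get $1\le(16\ell^2+10\ell)\delta\le21\ell^2\delta$. So $\ell\ge n^{1/4}/30$. On the other hand, (11) gives $\ell\le2+2\log\frac{2n}{15c}$. Together these give $c\le n\exp(-n^{1/4}/60)$, which is at most $\exp(-n^{1/4}/C)$ when $C$ is large. $\square$
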